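# Distributed Uniformity Testing by Smoothing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Meir and Oshman (PODC 2018) showed that $k$ nodes that never communicate can test whether a distribution on $n$ elements is uniform, each using far fewer samples than a centralized tester. We give a short, self-contained proof of their result, for both the AND rule and the threshold rule. The original argument estimates the probability of a collision by importing a sharp birthday bound and expanding it. We instead move probability mass until the distribution is uniform, and follow the change using one identity and a union bound. This also removes the original restrictions tying the nodes' rejection probability to the distance parameter. Finally, we prove a stronger form of their lower bound by a direct coupling, with no communication complexity.

## 1 INTRODUCTION

Consider $k$ sensors that observe the same random source. Each takes a few samples and then, without consulting the others, may sound an alarm. The source should be uniform on $[n]=\{1,\dots,n\}$, and we want the alarms to reveal when it is $\epsilon$-far from uniform in $L_1$ distance. A lone sensor would need $\Theta(\sqrt n/\epsilon^2)$ samples. The main result of Fischer, Meir and Oshman [6] is that in a large network each sensor needs far fewer. This note gives a simpler proof.

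Throughout, $n\ge2$, $\epsilon\in(0,1]$, and the allowed error is $p\in(0,1/3]$. Distances $\epsilon\in(1,2]$ are handled by the testers for $\epsilon=1$.

*The AND rule.* Here a single alarm makes the network reject. Let
$$\alpha_p=\frac{\ln p}{\ln(1-p)},\qquad m=\left\lceil\frac{\ln\alpha_p}{\ln(1+\epsilon^2/2)}\right\rceil ,$$
so that $m=\Theta(C_p/\epsilon^2)$ with $C_p=\ln(1/p)$.

**Theorem 1.1.** *For $k\ge64^m$, there is a 0-round $\epsilon$-uniformity tester under the AND rule with error at most $p$, in which each node draws at most*
$$m\left(2+\sqrt{3n/k^{1/m}}\right)$$
*samples.*

For $n\ge k^{1/m}$ this is $O\big((C_p/\epsilon^2)\sqrt{n/k^{\Theta(\epsilon^2/C_p)}}\big)$, the bound of [6, Theorem 1.1]. The proof there also takes $k$ and $n$ large: it requires $\delta<\epsilon^4/64$ and $\delta n>64/\epsilon^4$ for a parameter $\delta=\Theta(k^{-1/m})$. To get the same bound we need only $\delta\le1/64$ and $\delta n\ge1$. For $k<64^m$ the bound is no better than the centralized one, and so it holds there too (see Section 3.2.1).

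*The threshold rule.* Here the network rejects when there are at least $T$ alarms.

**Theorem 1.2.** *Let $M=24/(p\epsilon^4)$. For $k\ge64M$, there is a 0-round $\epsilon$-uniformity tester with threshold $T=\lceil(1+\epsilon^2/4)M\rceil$ and error at most $p$, in which each node draws at most $2+\sqrt{3Mn/k}$ samples.*

For constant $p$ this gives $T=\Theta(1/\epsilon^4)$ and $O(\lceil\sqrt{n/k}/\epsilon^2\rceil)$ samples, which is [6, Theorem 1.2]. The condition $k=\Omega(1/\epsilon^4)$ is forced by $T\le k$. The original analysis needs $k=\Omega(1/\epsilon^8)$.

*The lower bound.* Theorem 1.3 of [6] says that, for a suitable constant $\epsilon<1/2$, anonymous testers under the AND rule need $\Omega(\sqrt{n/k}/\log n)$ samples per node. A direct argument removes both the logarithm and the anonymity assumption.

**Theorem 1.3.** *Let $\epsilon\le2/3$. In any 0-round $\epsilon$-uniformity tester under the AND rule with error at most $1/3$, some node has sample complexity at least $\sqrt{n/(6k)}/\epsilon$.*

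The LOCAL and CONGEST testers of [6] route samples to a few nodes and then call Theorems 1.1 and 1.2 as black boxes. We do not revisit the routing.

### 1.1 Related Work

Testing by collisions goes back to Goldreich and Ron [7]. The single-collision tester, the notion of a gap tester, and the two ways of combining gap testers all come from [6]. We change the analysis, and add one coin toss to avoid rounding.

In [6], the chance of a collision is bounded from above for the uniform distribution, and separately from below for a far distribution. The latter step uses a theorem of Wiener [13] followed by a Taylor expansion. The relative errors of these estimates must be smaller than $\epsilon^2$, which leads to a slack parameter and to the restrictions above. Our Lemma 3.1 compares the two probabilities directly, so none of these steps is needed.

We know of no other proof of Theorem 1.1 or 1.2. Meir [8] gives a unified analysis of testers that count collisions, but his nodes send several bits. The one-bit testers of Canonne, Gentle and Singhal [3] use a different decision rule.

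Equalizing two masses at a time is the classical way to show that the uniform distribution minimizes the chance of a shared birthday; see [2, 10] for that inequality, and [1, 11, 13] for estimates in the non-uniform case. Lemma 3.1 is this classical argument, with the gain from each step recorded. Within uniformity testing, Diakonikolas, Gouleakis, Peebles and Price [5] used majorization, and stressed the value of bounding a difference directly. They did so for another statistic, through its Hessian.

The lower bound in [6] passes through the simultaneous communication complexity of Equality. Ours applies the folklore birthday argument (see [5, Section 1.4.3]) to Paninski's hard distributions [12]. Meir, Minzer and Oshman [9] have proved stronger lower bounds by Fourier analysis, so the point of Theorem 1.3 is its short proof.

## 2 PRELIMINARIES

*The model.* Each of $k$ nodes has private coins and independent samples from an unknown distribution $\mu$ on $[n]$. It accepts or rejects without communicating. Let $\mathcal U$ be the uniform distribution, and call $\mu$ *$\epsilon$-far* if $\|\mu-\mathcal U\|_1\ge\epsilon$. A tester has error at most $p$ if the network accepts $\mathcal U$, and rejects each $\epsilon$-far $\mu$, with probability at least $1-p$.

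**Definition 1** (Gap tester [6])**.** *A single-node algorithm is a $(\delta,\alpha)$-gap tester if it rejects $\mathcal U$ with probability at most $\delta$, and rejects every $\epsilon$-far distribution with probability at least $\alpha\delta$.*

*Collisions.* Let $\chi(\mu)=\sum_x\mu_x^2$. If $\mu$ is $\epsilon$-far, then by Cauchy–Schwarz,
$$\chi(\mu)=\frac1n+\|\mu-\mathcal U\|_2^2\ge\frac{1+\epsilon^2}{n}.\tag{1}$$
For a given sample size $s$, let $q(\mu)$ be the probability that $s$ samples from $\mu$ contain a *collision*, that is, two equal values. The union bound gives $q(\mu)\le\binom s2\chi(\mu)$.

## 3 THE 0-ROUND TESTERS

We first show that being $\epsilon$-far raises the chance of a collision by a factor of $1+\epsilon^2/2$. We then let the network amplify this factor.

### 3.1 The Collision-Based Tester, by Smoothing

**Lemma 3.1.** *If $2\le s\le2+\sqrt{n/20}$ and $\mu$ is $\epsilon$-far, then $q(\mu)\ge(1+\epsilon^2/2)\,q(\mathcal U)$.*

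*Proof.* Take any distribution $\nu$ and two points $x\ne y$. Let $w$ be the probability that $s-2$ samples from $\nu$ are distinct and avoid $\{x,y\}$. A collision-free sequence of $s$ samples contains neither, one, or both of $x$ and $y$. Hence
$$1-q(\nu)=A+B(\nu_x+\nu_y)+s(s-1)\,w\,\nu_x\nu_y,$$
where $A$, $B$ and $w$ depend only on the masses of the other points. Also, $\nu_x^2+\nu_y^2=(\nu_x+\nu_y)^2-2\nu_x\nu_y$. So when mass is transferred between $x$ and $y$, the changes in $q$ and $\chi$ satisfy
$$\Delta q=\binom s2\,w\,\Delta\chi.\tag{2}$$

Now start from $\mu$. Transfer mass continuously from a point heavier than $1/n$ to a point lighter than $1/n$, until one of them has mass $1/n$, and repeat. After at most $n$ transfers we reach $\mathcal U$. Throughout, $\chi$ decreases, so by (2), $q$ never increases.

By (1), the process has a final stretch in which $\chi$ falls from $(1+\epsilon^2)/n$ to $1/n$. During this stretch $\chi\le2/n$, and $\nu_x+\nu_y\le\sqrt{2\chi}\le2/\sqrt n$. The union bound then gives
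$$1-w\le\binom{s-2}2\frac2n+(s-2)\frac2{\sqrt n}\le\frac1{20}+\frac2{\sqrt{20}}<\frac12 .$$
Summing (2) over the final stretch, we obtain
$$q(\mu)-q(\mathcal U)\ge\binom s2\cdot\frac12\cdot\frac{\epsilon^2}n\ge\frac{\epsilon^2}2\,q(\mathcal U).\qquad\square$$

**Corollary 3.2.** *For every $\delta\in(0,1/64]$ there is a $(\delta,1+\epsilon^2/2)$-gap tester $\mathcal A_\delta$ that draws at most $2+\sqrt{3\delta n}$ samples. It rejects $\mathcal U$ with probability exactly $\delta$.*

*Proof.* Let $s=1+\lceil\sqrt{3\delta n}\rceil$. Since $3/64<1/20$, Lemma 3.1 applies. Moreover,
$$q(\mathcal U)=1-\prod_{i=1}^{s-1}\Big(1-\frac in\Big)\ge1-e^{-\binom s2/n}\ge1-e^{-3\delta/2}\ge\delta .$$
The tester draws $s$ samples. It accepts if they are distinct, and otherwise rejects with probability $\delta/q(\mathcal U)$. It therefore rejects $\mu$ with probability $\delta\,q(\mu)/q(\mathcal U)$. $\square$

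### 3.2 From One Node to the Network

#### 3.2.1 The AND Rule

*Proof of Theorem 1.1.* Define $\delta\in(0,1)$ by $(1-\delta^m)^k=1-p$. Then $k\delta^m\le\ln\frac1{1-p}\le1$, so $\delta\le k^{-1/m}\le1/64$. Each node runs $\mathcal A_\delta$ independently $m$ times, and rejects if all the runs reject. This takes at most $m(2+\sqrt{3n/k^{1/m}})$ samples.

By the choice of $\delta$, the network accepts $\mathcal U$ with probability $1-p$. If $\mu$ is $\epsilon$-far, each node rejects with probability at least $(1+\epsilon^2/2)^m\delta^m\ge\alpha_p\delta^m$. Since $\alpha_p\ge1$, Bernoulli's inequality shows that the network accepts with probability at most
$$(1-\alpha_p\delta^m)^k\le(1-\delta^m)^{\alpha_pk}=(1-p)^{\alpha_p}=p.\qquad\square$$

*Remark (small networks).* If $k<64^m$, then $m\sqrt{n/k^{1/m}}>m\sqrt n/8$, so up to a constant factor one node can afford to decide alone. By [4, Theorem 1], $\lceil3200\sqrt n/\epsilon^2\rceil$ samples suffice to distinguish $\mathcal U$ from every $\epsilon$-far distribution with error at most $1/4$. One node takes the majority of $O(\log(1/p))$ such tests, and the others accept. Thus the asymptotic bound of Theorem 1.1 holds for every $k$. This extension beyond the large networks treated in [6] is our only use of an outside result.

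#### 3.2.2 The Threshold Rule

*Proof of Theorem 1.2.* Each node runs $\mathcal A_\delta$ once, with $\delta=M/k\le1/64$. The number $R$ of rejecting nodes is binomial, so $\operatorname{Var}R\le\mathbb ER$. The network rejects exactly when $R\ge(1+\epsilon^2/4)M$.

Under $\mathcal U$ we have $\mathbb ER=M$. Under an $\epsilon$-far distribution we have $\mathbb ER\ge(1+\epsilon^2/2)M$. We may assume equality, since raising the nodes' rejection probability only makes the network more likely to reject. In both cases $\operatorname{Var}R\le3M/2$, and an error requires $|R-\mathbb ER|\ge\epsilon^2M/4$. By Chebyshev's inequality, the error probability is at most
$$\frac{3M/2}{(\epsilon^2M/4)^2}=\frac{24}{\epsilon^4M}=p.\qquad\square$$

## 4 ASYMMETRIC COSTS

When nodes pay different prices for samples, [6] gives each node $v$ its own parameter $\delta_v$, subject to $\prod_v(1-\delta_v^m)=1-p$ in our notation. Soundness under the AND rule is proved there with Lagrange multipliers and a bordered Hessian [6, Lemma 4.1]. The last line of our proof of Theorem 1.1 already covers this case:
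$$\prod_v(1-\alpha_p\delta_v^m)\le\prod_v(1-\delta_v^m)^{\alpha_p}=(1-p)^{\alpha_p}=p .$$
So any such choice with all $\delta_v\le1/64$ gives a tester with error at most $p$, in which node $v$ draws at most $m(2+\sqrt{3\delta_vn})$ samples.

## 5 LOWER BOUND FOR 0-ROUND TESTING

We first bound the advantage of one node against a random $\epsilon$-far distribution, and then add up over the nodes.

**Lemma 5.1.** *For $\epsilon\le2/3$ there is a random distribution $\mu_z$, always $\epsilon$-far, with the following property. If an algorithm draws at most $s$ samples, and $r(\mu)$ denotes its probability of rejecting $\mu$, then*
$$\mathbb E_z\,r(\mu_z)\le r(\mathcal U)+\frac{3\epsilon^2s^2}{2n}.$$

*Proof.* Split $[n]$ into $h=\lfloor n/2\rfloor\ge n/3$ pairs and at most one leftover point. Put $\eta=\epsilon n/(2h)\le1$. Let $z$ choose a *favored* point in each pair, by independent fair coins. In $\mu_z$, each favored point has mass $(1+\eta)/n$, its partner has mass $(1-\eta)/n$, and the leftover point has mass $1/n$. Then $\|\mu_z-\mathcal U\|_1=2h\eta/n=\epsilon$.

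Draw $X_1,\dots,X_s$ from $\mathcal U$, and *mark* each independently with probability $\eta$. Move every marked sample that lies in a pair to the favored point of that pair. Given $z$, the resulting $Y_1,\dots,Y_s$ are independent samples from $\mu_z$.

Let $E$ be the event that two marked samples lie in the same pair. Condition on the marks and on which pair, if any, contains each sample. This determines whether $E$ holds. If it does not, the marked samples use different coins of $z$. The positions of the $Y_i$ within their pairs are then independent and uniform, as are those of the $X_i$. So $X$ and $Y$ have the same conditional law, and
$$\mathbb E_z\,r(\mu_z)-r(\mathcal U)\le\Pr[E]\le\binom s2\eta^2\,h\Big(\frac2n\Big)^2=\binom s2\frac{\epsilon^2}h\le\frac{3\epsilon^2s^2}{2n}.\qquad\square$$

In particular, for $\epsilon\le2/3$, a $(\delta,1+\epsilon^2/2)$-gap tester needs at least $\sqrt{\delta n/3}$ samples. Corollary 3.2 is therefore optimal up to a constant factor.

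*Proof of Theorem 1.3.* Suppose that node $v$ draws at most $s_v$ samples and rejects $\mu$ with probability $r_v(\mu)$. The network accepts $\mathcal U$ with probability $\prod_v(1-r_v(\mathcal U))\ge2/3$, so $\sum_vr_v(\mathcal U)\le\ln(3/2)$. It rejects every $\mu_z$ with probability at least $2/3$, so $\sum_vr_v(\mu_z)\ge2/3$ by the union bound. Summing Lemma 5.1 over the nodes gives
$$\frac{3\epsilon^2}{2n}\sum_vs_v^2\ge\frac23-\ln\frac32>\frac14 .$$
Hence some node has $s_v^2\ge n/(6k\epsilon^2)$. $\square$
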